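# A Short Proof of the Tail Optimality of the Nudge$^*(M)$ Scheduling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an M/G/1 queue with two job types and light-tailed (class-I) job sizes. Under Nudge$^*(M)$, a type-1 job overtakes the waiting type-2 jobs among the $M$ preceding arrivals. Charlet and Van Houdt proved that, for an explicit value of $M$, this algorithm has the smallest response time tail prefactor in a family $\mathcal F$ of Nudge algorithms. The existing proofs transform an arbitrary algorithm into the optimal one through a carefully ordered sequence of small modifications. We give a short proof that needs no such sequence. By adding up the swaps made along a sample path, we write the asymptotic tail improvement ratio of any algorithm in $\mathcal F$ as $\sum_k \pi_k\delta_k$, where $\pi_k\in[0,1]$ and $\delta_k$ does not depend on the algorithm. The optimal Nudge$^*(M)$ algorithm keeps exactly the nonnegative terms. The only queueing result used without proof is the classical exponential tail of the workload.

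**Key words:** Scheduling; Nudge; Response Time; Tail Optimality

## 1. Introduction

A scheduler that wants to make long response times rare has good reason to stay close to First-Come-First-Served (FCFS). In an M/G/1 queue with a class-I job size distribution, the FCFS response time satisfies

$$P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\theta t},$$

and no algorithm has a larger decay rate than $\theta$ (Boxma and Zwart 2007). The prefactor, however, can be lowered. Grosof et al. (2021) achieved this with the Nudge algorithm, which occasionally lets a small job overtake a large one. Van Houdt (2022) showed that dividing the jobs into two types can be enough. The gain of an algorithm $A$ with prefactor $c_A$ is measured by its asymptotic tail improvement ratio

$$ATIR(A)=1-c_A/c_{FCFS}.$$

When sizes and arrival times are known, the best prefactor is attained by the $\gamma$-Boost algorithm of Yu and Scully (2024), whose proof builds on an interchange argument for a batch scheduling problem.

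Charlet and Van Houdt (2024) studied two-type schedulers that see only the types of the jobs and their order of arrival. They introduced Nudge$^*(M)$ and a family $\mathcal F=\bigcup_M\mathcal F_M$, where an algorithm in $\mathcal F_M$ bases its decisions on the last $M$ arrival types. Their main result (Theorem 3 of that paper) states that Nudge$^*(M_{opt})$ maximizes the ATIR in $\mathcal F$, for an explicit $M_{opt}$, and that Nudge$^*(M)$ maximizes it in $\mathcal F_M$ when $M\le M_{opt}$.

Their proof has three stages. First, the waiting time prefactors of both types are written as sums over strings of length $M$ and $2M$. Second, the change in these sums is computed when one entry of the passing rule is altered. Third, an order is found in which the entries can be raised, and then lowered, such that every intermediate rule is feasible. Charlet and Van Houdt (2026) later extended the result to more than two types and a broader class of algorithms. That proof has the same three stages. Its second stage is their Single Swap Theorem, and its third moves priority boosts that have been made rationally independent.

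In this paper we compare an algorithm directly with FCFS and account for all of its swaps at once. The reason this works is that the work ahead of a swapped pair of jobs does not depend on the algorithm. The algorithm only decides whether the swap takes place, so its ATIR is linear in these decisions. Neither the prefactors of the individual types nor any intermediate algorithms are needed.

Several ingredients come from earlier work. Grosof et al. (2021) compare Nudge with a coupled FCFS queue through the jobs whose response time crosses a level $t$. Mean response times are obtained by counting swaps in Van Houdt (2022, Theorem 4.2) and Charlet and Van Houdt (2024, Section EC.5). The factor that determines whether a swap is profitable, the last one in (7) below, appears in the second stage of both earlier proofs. The proof of the Single Swap Theorem also uses the fact that two adjacent jobs wait for the same work. The optimality theorem itself is of course due to Charlet and Van Houdt.

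For the two-type M/G/1 queue with class-I job sizes, our contributions are as follows:

1. We give an exact identity, valid for every $t$, between the response time tails of FCFS and of any algorithm in $\mathcal F$.
2. We deduce a linear formula for the ATIR of every algorithm in $\mathcal F$.
3. We read off both parts of the optimality theorem from this formula, together with the cases of equality.

We do not treat more than two types. Section 2 describes the model and the family $\mathcal F$. The identity and the ATIR formula are proved in Section 3, and optimality in Section 4. Section 5 concludes.

## 2. Model and Algorithms

We number the jobs by $i\in\mathbb Z$ in order of arrival. Job $i$ arrives at time $a_i$, with $a_0=0$, and has type $\tau_i\in\{1,2\}$ and size $B_i>0$. The interarrival times are independent and exponential with rate $\lambda$. The pairs $(\tau_i,B_i)$ are i.i.d. and independent of the interarrival times, with $P[\tau_i=1]=p\in(0,1)$ and $\lambda E[B_i]<1$.

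The server never preempts a job and never idles while there is work. Let $Z_i$ be the stationary workload found by job $i$. It is the same for all our algorithms and is determined by the sizes and interarrival times that precede $a_i$. We write $R_A$ for the response time of job $0$ under algorithm $A$, so that $R_{FCFS}=Z_0+B_0$.

The job size distribution is of class I. This means that $u^*=\sup\{u: E[e^{uB_0}]<\infty\}$ is positive, possibly infinite, and that $E[e^{uB_0}]\to\infty$ as $u\uparrow u^*$. It is classical (Abate et al. 1994, Section 5; see also Yu and Scully 2024, Section 2.1) that there are then constants $\theta>0$ and $c_Z>0$ with

$$\lim_{t\to\infty}e^{\theta t}P[Z_0>t]=c_Z
\qquad\text{and}\qquad
\sigma:=E[e^{\theta B_0}]=1+\theta/\lambda. \tag{1}$$

In particular, $C=\sup_{x\in\mathbb R}e^{\theta x}P[Z_0>x]$ is finite. Conditioning on $B_0$ and using dominated convergence, with bound $Ce^{\theta B_0}$, gives $c_{FCFS}=c_Z\sigma$. The second part of (1) also gives

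$$E[e^{-\theta(a_j-a_i)}]=\sigma^{-(j-i)}\qquad\text{for } i\le j. \tag{2}$$

Let $\sigma_1$ and $\sigma_2$ be the conditional means of $e^{\theta B_0}$ given $\tau_0=1$ and $\tau_0=2$. Both lie in $(1,\infty)$. We label the types such that $\sigma_1\le\sigma_2$, and put

$$\kappa=\frac{\sigma_1(\sigma_2-1)}{\sigma_2(\sigma_1-1)}\ge 1,
\qquad
M_{opt}=\left\lfloor\frac{\log\kappa}{\log\sigma}\right\rfloor\ge0. \tag{3}$$

We now recall the family of Charlet and Van Houdt (2024). Write $|s|_2$ for the number of twos in a string $s$, and $1(\cdot)$ for an indicator. An algorithm in $\mathcal F_M$ is given by a function $n:\{1,2\}^M\to\{0,\dots,M\}$ such that, for all $s_0,\dots,s_M\in\{1,2\}$,

- **(C1)** $n(s_1\dots s_M)\le|s_1\dots s_M|_2$,
- **(C2)** $n(s_0\dots s_{M-1})\le n(s_1\dots s_M)+1(s_0=2)$.

For each job $j$ set $n_j=n(\tau_{j-1}\dots\tau_{j-M})$. If $j$ has type 1, we say that it *may pass* the $n_j$ most recent type-2 arrivals. It *passes* those among them that are still waiting at time $a_j$. A job is served before an earlier arrival only if it passes that arrival. Busy periods are finite, so the schedule is determined by the input sequence, and the joint law of input and schedule is invariant under a shift of the job indices.

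The family $\mathcal F_0$ consists of FCFS, and $\mathcal F=\bigcup_{M\ge0}\mathcal F_M$. For $m\le M$, the choice $n(s)=|s_1\dots s_m|_2$ gives Nudge$^*(m)$. We denote its ATIR by $ATIR^*(m)$.

## 3. The Asymptotic Tail Improvement Ratio of a Nudge Algorithm

Fix $A\in\mathcal F_M$. Lemma 1 shows that passing consists of swaps between neighbors in the waiting line. Lemma 2 adds up the effects of these swaps, and Lemma 3 lets $t$ tend to infinity.

**Lemma 1.** *Suppose that job $j$ passes job $i$. Then $j-i\le M$. Just before $j$ arrives, the jobs behind $i$ in line are exactly the type-2 jobs that arrived after $i$, and $j$ passes these too.*

*Proof:* Let $N_l$ count the type-2 jobs among $i,\dots,l-1$. A type-1 job $l>i$ may pass $i$ if and only if $n_l\ge N_l$. By (C1), this requires $l-i\le M$.

By (C2) we have $n_{l+1}\le n_l+1(\tau_l=2)$, so $n_l-N_l$ is nonincreasing in $l$. It is nonnegative at $l=j$. Hence every type-1 job between $i$ and $j$ may pass $i$, and it does so because $i$ is still waiting.

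Type-2 jobs never pass. So no job that arrived before $i$ is behind it, and every type-2 job that arrived after $i$ is behind it. The latter jobs are waiting and more recent than $i$, so $j$ passes them. $\square$

We can therefore let every job join the back of the line, after which it swaps with the job directly ahead of it once for each job that it passes.

For $1\le k\le M$, let $G_k$ be the event that job $k$ may pass job $0$, and let $H_k\subseteq G_k$ be the event that it does. The event $G_k$ is determined by the types $\tau_{k-M},\dots,\tau_k$, and it requires $\tau_0=2$ and $\tau_k=1$. Define

$$V_k=Z_0+\sum_{0<l<k}B_l\,1(\tau_l=1),$$

which does not depend on $A$. For a random variable $Y$, write $F_k(t,Y)=P[H_k,\ V_k+Y>t]$.

**Lemma 2.** *For every $t$,*

$$\begin{aligned}
P[R_{FCFS}>t]-P[R_A>t]=\sum_{k=1}^M\Big(&F_k(t,B_0)-F_k(t,B_0+B_k)\\
&+F_k(t,B_0+B_k-a_k)-F_k(t,B_k-a_k)\Big).
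\end{aligned}\tag{4}$$

*Proof:* The *planned* response time of a job is the response time it would have if no further swaps occurred. When the job joins the back of the line, this is its FCFS response time. Afterwards it changes only in swaps that involve the job, and its final value is the response time under $A$.

Suppose that job $k$ swaps with job $0$. The server has been busy since time $0$. By Lemma 1, the jobs that precede the pair are the arrivals before job $0$ and the type-1 arrivals between $0$ and $k$. The first job of the pair is thus planned to start at time $V_k$, and the planned response times change as follows:

| | before the swap | after the swap |
|---|---|---|
| job $0$ | $V_k+B_0$ | $V_k+B_0+B_k$ |
| job $k$ | $V_k+B_0+B_k-a_k$ | $V_k+B_k-a_k$ |

Call a job *late* if its planned response time exceeds $t$. If $j$ passes $i$, let $u_{i,j}$ and $v_{i,j}$ be the values of $1(i\text{ is late})$ and $1(j\text{ is late})$ before their swap minus the values after it. Otherwise set both to zero. Telescoping over the swaps that involve job $0$ gives

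$$1(R_{FCFS}>t)-1(R_A>t)=\sum_{k=1}^M\big(u_{0,k}+v_{-k,0}\big).$$

By shift invariance, $E[v_{-k,0}]=E[v_{0,k}]$. The two rows of the table give $E[u_{0,k}]$ and $E[v_{0,k}]$, which proves (4). $\square$

The next lemma is the usual dominated convergence argument for the tail of an independent sum (compare Breiman 1965). As $G_k$ can depend on types that also affect $Z_0$, we start from the workload found by job $-M$. Put

$$U_k=a_{-M}+\sum_{l=-M}^{-1}B_l+\sum_{0<l<k}B_l\,1(\tau_l=1).$$

**Lemma 3.** *For $1\le k\le M$ and each of the four variables $Y$ in (4),*

$$\lim_{t\to\infty}e^{\theta t}F_k(t,Y)=c_Z\,E\big[1(G_k)\,e^{\theta(U_k+Y)}\big]. \tag{5}$$

*Proof:* Let $\xi$ consist of the types and sizes of jobs $-M,\dots,k$ and the interarrival times between them. It determines $G_k$, $U_k$ and $Y$, as well as

$$D=a_k-a_{-M}\qquad\text{and}\qquad L=\sum_{l=-M}^kB_l.$$

The workload $Z=Z_{-M}$ is independent of $\xi$ and distributed as $Z_0$. We use two observations.

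(a) Both $V_k+Y$ and $Z+U_k+Y$ are at most $Z+L$. Indeed, $Y\le B_0+B_k$, $a_{-M}\le0$ and $Z_0\le Z+\sum_{l=-M}^{-1}B_l$.

(b) If $Z>D$, some job that arrived before job $-M$ is unfinished at time $a_k$. The server is then busy throughout $[a_{-M},a_k]$, so $V_k=Z+U_k$. Moreover, job $0$ is still waiting at time $a_k$ if it has type 2, so $H_k$ occurs if and only if $G_k$ does.

Condition on $\xi$ and let $t>D+L$. By (a), each of the events $\{H_k,\ V_k+Y>t\}$ and $\{G_k,\ Z+U_k+Y>t\}$ forces $Z>D$. By (b), they are then the same event. Hence (1) yields

$$\lim_{t\to\infty}e^{\theta t}P[H_k,\ V_k+Y>t\mid\xi]=c_Z\,1(G_k)\,e^{\theta(U_k+Y)}.$$

For every $t$, (a) bounds the expression under the limit by $e^{\theta t}P[Z>t-L\mid\xi]\le Ce^{\theta L}$. Since $E[e^{\theta L}]=\sigma^{M+k+1}$ is finite, dominated convergence gives (5). $\square$

**Theorem 1.** *In the model of Section 2, the prefactor $c_A=\lim_{t\to\infty}e^{\theta t}P[R_A>t]$ exists for every $A\in\mathcal F_M$, and*

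$$ATIR(A)=\sum_{k=1}^M\pi_k(A)\,\delta_k, \tag{6}$$

*where, with $r=1-p+p\sigma_1$,*

$$\delta_k=\frac{p(1-p)\,r^{k-1}}{\sigma}\left(\frac{\sigma_1(\sigma_2-1)}{\sigma^k}-\sigma_2(\sigma_1-1)\right) \tag{7}$$

*and*

$$\pi_k(A)=\frac{E[1(G_k)\,e^{\theta U_k}]}{E[1(\tau_0=2,\tau_k=1)\,e^{\theta U_k}]}\in[0,1]. \tag{8}$$

*Proof:* Multiply (4) by $e^{\theta t}$ and apply Lemma 3. Given all the types, $U_k$, $B_0$, $B_k$ and $a_k$ are independent, as they involve disjoint sets of sizes and interarrival times. On $G_k$ we have $\tau_0=2$ and $\tau_k=1$. Using (2), we find that $c_A$ exists and that

$$c_{FCFS}-c_A=c_Z\sum_{k=1}^ME[1(G_k)\,e^{\theta U_k}]\,\big(\sigma_2-\sigma_1\sigma_2+\sigma_1\sigma_2\sigma^{-k}-\sigma_1\sigma^{-k}\big).$$

The last factor is the one in (7). By independence and (2), the denominator in (8) equals $p(1-p)\,\sigma^{-M}\sigma^M r^{k-1}=p(1-p)\,r^{k-1}$. Dividing by $c_{FCFS}=c_Z\sigma$ gives (6). Finally, $\pi_k(A)\in[0,1]$ because $G_k\subseteq\{\tau_0=2,\tau_k=1\}$. $\square$

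## 4. Optimality of Nudge$^*(M)$ within the Family $\mathcal F$

**Theorem 2** (Charlet and Van Houdt 2024). *In the model of Section 2, Nudge$^*(M_{opt})$ maximizes the ATIR in $\mathcal F$. For $M\le M_{opt}$, Nudge$^*(M)$ maximizes the ATIR in $\mathcal F_M$.*

*Proof:* By (3) and (7), $\delta_k\ge0$ if and only if $\sigma^k\le\kappa$, that is, if and only if $k\le M_{opt}$. Under Nudge$^*(m)\in\mathcal F_m$ we have $G_k=\{\tau_0=2,\tau_k=1\}$ for all $k\le m$, so $ATIR^*(m)=\delta_1+\dots+\delta_m$. For $A\in\mathcal F_M$ and $m=\min(M,M_{opt})$, Theorem 1 now gives

$$ATIR(A)\le\sum_{k=1}^M\max(\delta_k,0)=ATIR^*(m)\le ATIR^*(M_{opt}). \qquad\square$$

Theorem 1 has some further consequences.

- **Cases of equality.** With $m=\min(M,M_{opt})$, the loss of $A\in\mathcal F_M$ is
 $$ATIR^*(m)-ATIR(A)=\sum_{k\le m}(1-\pi_k(A))\,\delta_k+\sum_{m<k\le M}\pi_k(A)\,|\delta_k|.$$
 If $\log\kappa/\log\sigma$ is not an integer, no $\delta_k$ vanishes. Every finite string of types has positive probability, so Nudge$^*(m)$ is then the only maximizer in $\mathcal F_M$. If this ratio is a positive integer, then $\delta_{M_{opt}}=0$, and Nudge$^*(M_{opt}-1)$ ties with Nudge$^*(M_{opt})$.

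- **The optimal value.** Since $p(\sigma_1-1)=r-1$ and $(1-p)(\sigma_2-1)=\sigma-r$, the sum of the $\delta_k$ telescopes to
 $$ATIR^*(m)=1-\frac{p\sigma_1}{\sigma}\Big(\frac r\sigma\Big)^m-\frac{(1-p)\sigma_2}{\sigma}\,r^m.$$
 This agrees with Theorem 1 of Charlet and Van Houdt (2024).

- **Other Nudge algorithms.** The Nudge-$K$ algorithm of Van Houdt (2022) allows a pass at distance $k\le K$ only if all intermediate arrivals have type 2. Here $\pi_k=((1-p)/r)^{k-1}$, which is positive and does not depend on $K$. Its best parameter is therefore also determined by the sign of $\delta_k$, which explains why it equals $M_{opt}$.

## 5. Conclusions and Future Work

In the two-type M/G/1 queue with class-I job sizes, the ATIR of an algorithm in $\mathcal F$ splits into one term for each passing distance. The sign of a term is fixed by the distance, and the algorithm only controls its weight. Nudge$^*(M_{opt})$ is optimal because it gives full weight to the profitable distances and none to the unprofitable ones.

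With three or more types, a job that is passed may itself have passed other jobs. The work ahead of a swapped pair then depends on the algorithm, and Lemma 2 does not carry over as stated. It would be interesting to find a comparably short proof of the multi-type theorem of Charlet and Van Houdt (2026).
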